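# Self-Fulfilling Predictions in Mixed Traffic: Sharp Thresholds for Heterogeneous Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a recent model of mixed traffic, an automated vehicle (AV) plans $L$ steps ahead against a noisy preview of the actual actions of a human-driven vehicle (HV). The HV plans $N$ steps ahead against the actual actions of the AV. Every action therefore depends on later ones. We ask whether these rules determine a trajectory, and whether small individual regrets imply a small system regret. We answer both questions for linear-quadratic systems of any dimension with a common cost and exact terminal values. Each system has a sequence of coupling angles, of which the two horizons select $L+N-1$. If their total $\Theta$ is below $\pi/2$, the trajectory is unique, and the system regret is at most $1/(1-\sin\Theta)$ times the sum of the individual regrets. The threshold and the factor are both sharp. At the threshold, two error-free vehicles can incur arbitrarily large regret. We also show that the weakest coupling at which uniqueness can fail is $(\pi^3/8+o(1))/\ln(L+N)$. For scalar actions we obtain exact regret formulas, which exhibit a Goodhart effect under perfect prediction.

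## 1 Introduction

An AV in mixed traffic must anticipate drivers who are also anticipating it. Wang, Fang and Zhang [1] model this with two different planners. The AV optimizes over $L$ steps, using the HV's real future actions plus a prediction error. The HV optimizes over $N$ steps, using the AV's real future actions, and then makes a decision error. They bound the regret of each vehicle and of the whole system. From the shape of these bounds they infer a Goodhart effect: long horizons accumulate prediction error.

The model contains a circularity that their analysis leaves aside. The AV's action at time $t$ depends on the HV's action at time $t+L-1$. That action depends on the AV's action at time $t+L+N-2$, and so on. Each vehicle responds to what the other *will do*, and both replan at every step. This suggests two questions: *1) When do the two decision rules determine a trajectory? 2) By how much can the system regret exceed the sum of the individual regrets?*

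To isolate the circularity, we give the vehicles a common cost and the exact terminal value. Our contributions are as follows.

**(1) We characterize when the interaction is well-posed.** It is well-posed exactly when an explicit polynomial, built from coupling angles, has no zero in the closed unit disc. A total angle below $\pi/2$ suffices. For scalar actions and angles of one sign, this condition is also necessary (Theorem 4.2).

**(2) We find the critical coupling, including its constant.** Let $\rho$ be the gain of one vehicle's best response to the other. All systems with $\rho$ below $(\pi^3/8+o(1))/\ln(L+N)$ are well-posed. The constant is optimal, even for a myopic HV (Theorem 4.3).

**(3) We compare the system regret with the individual regrets.** We prove a sharp bound on their ratio, and exact formulas for scalar actions. Against a myopic, unbiased HV whose actions are predicted perfectly, $L=1$ is always best. Against a biased HV, every ranking of the horizons occurs (Section 5).

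## 2 Related Work

**Lookahead Planning.** Sikchi et al. [2] and Bhardwaj et al. [3] bound the loss of a single planner in terms of its model and value errors. Those bounds, like the system bound in [1, Corollary 5.1], vanish when the errors do. Yu et al. [4] show that exact predictions of exogenous disturbances give regret exponentially small in the horizon. Here the predicted sequence responds to the planner, and error-free predictions no longer guarantee small regret.

**Interaction with Limited Foresight.** Receding-horizon games solve a finite game between *plans* at each step, which gives a causal feedback law. See [5] for stability and [6] for unequal horizons. Correct limited forecasts of *realized* play go back to Jehiel [7], for repeated games with finitely many actions. The closest phenomenon is in monetary economics, where forecast-based rules can become indeterminate as their horizon grows (Batini and Pearlman [8]). Testing determinacy by locating roots is classical [9]. Our rules come from optimizing a common objective, and our thresholds hold uniformly over all systems and dimensions. We know of no earlier thresholds of this kind.

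**Nonlinear Fourier Analysis.** The matrix product in Lemma 4.1 is a lossless lattice filter [10]. For scalar actions it is the $SU(2)$ nonlinear Fourier series [11], and [12] develops a matrix version. Once this connection is made, Theorem 4.2(b,c) is a discrete counterpart of the Klaus–Shaw $\pi/2$ criterion for solitons [13]. Theorem 4.3 draws on Fejér's classical sawtooth polynomials and on the logarithmic norm of triangular truncation [14]. The new steps are the reduction of the interaction to this product and the sharp constant in the nonlinear regime.

## 3 Preliminary

**Linear-Quadratic System.** The AV chooses $u_t\in\mathbb R^{d_A}$ and the HV chooses $v_t\in\mathbb R^{d_H}$. With $w=(u,v)$, the dynamics are $x_{t+1}=Ax_t+Bw_t$. Both vehicles pay a quadratic form $c(x,w)$ at each step.

**Assumption 3.1.** There are a quadratic form $V$, a matrix $K$ with $A+BK$ stable, and an invertible matrix $W$ such that
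$$c(x,w)+V(Ax+Bw)-V(x)=|W(w-Kx)|^2 .$$

This is the Riccati equation, and $V$ is the optimal value. It holds, for example, when $(A,B)$ is stabilizable and $c$ is positive definite. Put $z_t=W(w_t-Kx_t)$. Given $x_0$, the sequences $w$ and $z$ determine each other causally. The $n$-step objective is
$$\Phi_n(x_0;w_{0:n})=\sum_{t<n}c(x_t,w_t)+V(x_n)-V(x_0)=\sum_{t<n}|z_t|^2 .$$

**Notations.** We write $w_{t:t+n}=(w_t,\dots,w_{t+n-1})$ and $m=L+N-1$. The norm $\|\cdot\|$ is the operator norm. A system is *scalar* if $d_A=d_H=1$; its state may have any dimension.

### 3.1 Modeling AV-HV Interaction: Mutual Anticipation

**Decision Rules.** Let $\phi(x,v_{0:L})$ be the first entry of the minimizer of $\Phi_L$ over $u_{0:L}$. Let $\psi(x,u_{0:N})$ be the first entry of the minimizer of $\Phi_N$ over $v_{0:N}$. Both maps are linear. Following the rules of [1], we call a trajectory *consistent* if, for all $t\ge0$,
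$$u_t=\phi\big(x_t,(v+\epsilon_A)_{t:t+L}\big),\qquad v_t=\psi(x_t,u_{t:t+N})+\epsilon_H(t). \tag{1}$$
The pair $(L,N)$ is *well-posed* if, for every $x_0$ and all error sequences of polynomial growth, exactly one consistent trajectory has polynomial growth.

**Regrets.** Fix the HV's real actions and let the AV optimize its later ones. Committing to $u_t$ then raises the minimum of $\Phi_L$ by $|\xi_t|^2$, and the HV's corresponding loss is $|\eta_t|^2$, where
$$\xi_t=G_A^{1/2}\big(u_t-\phi(x_t,v_{t:t+L})\big),\qquad \eta_t=G_H^{1/2}\big(v_t-\psi(x_t,u_{t:t+N})\big).$$
The matrices $G_A$ and $G_H$ are positive definite, and $G_H$ does not depend on $L$. The regrets $\mathcal R_A$, $\mathcal R_H$ and $\mathcal R_{A-H}$ are the averages over $t<T$ of $\mathbf E|\xi_t|^2$, $\mathbf E|\eta_t|^2$ and $\mathbf E|z_t|^2$.

*Remark 3.2.* These are undiscounted linear-quadratic counterparts of the definitions in [1]. We do not impose its bounded, separable rewards. The HV in [1] has no terminal value. This corresponds to giving the HV the stage cost $|z_t|^2$, which equals $c$ in all our examples because they have $V=0$.

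## 4 Characterization of Well-Posedness

**An Illustrative Example.** Take $x_t=u_{t-1}$, $V=0$ and
$$c=u_t^2+(v_t-u_t-2u_{t-1})^2 .$$
The AV prefers not to maneuver, and the HV tracks the AV's recent maneuvers. Let $L=2$ and $N=1$, with no errors. The optimal trajectory has $u\equiv0$ and costs nothing.

For every real $r$, the trajectory $u_t=r$, $v_t=r+2x_t$ is also consistent. The HV tracks exactly. The AV minimizes
$$u^2+(r-u)^2+u'^2+(3r-u'-2u)^2,$$
and obtains $(u,u')=(r,r/2)$. It always plans to ease off at the next step and never does. Thus $\mathcal R_A=\mathcal R_H=0$, while $\mathcal R_{A-H}=r^2$. With a discount factor $\gamma$, the same happens when the coefficient $2$ is replaced by $2/\gamma$.

### 4.1 Coupling Angles and the $\pi/2$ Threshold

As an auxiliary construction, let $x_0=0$ and let the $z_t$ be independent standard Gaussian vectors. Let $\mathcal F(i,j)$ be the span of the coordinates of $u_{0:i}$ and $v_{0:j}$. Subtract from $u_i$ its projection on $\mathcal F(i,j)$, and multiply the residual by the inverse square root of its covariance. Call the result $\tilde u(i,j)$. Define $\tilde v(i,j)$ in the same way from $v_j$.

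The *coupling angle* at lag $k\in\mathbb Z$ is
$$\theta_k=\arcsin\big\|\mathbf E\,\tilde u(i,i+k)\,\tilde v(i,i+k)^\top\big\|<\pi/2 .$$
For scalar systems we drop the norm and keep the sign. The angles do not depend on $i$, $L$ or $N$. Put
$$\Theta=\sum_{k=1-N}^{L-1}|\theta_k|,\qquad S=\sum_{k=1-N}^{L-1}\theta_k .$$

**Lemma 4.1 (Lattice Form).** There is a matrix polynomial $D(s)=\sum_iD_is^i$ such that $(\xi_t,\eta_t)=\sum_iD_iz_{t+i}$ on every trajectory.

There are also orthogonal matrices $O_k$, with lower left blocks of norm $|\sin\theta_k|$, that have the following property. Let $\Delta=\operatorname{diag}(I_{d_A},sI_{d_H})$, and let $(a(s),b(s))$ be the first block row of
$$\Delta O_{L-1}\,\Delta O_{L-2}\cdots\Delta O_{1-N}.$$
For $s\ne0$ there is an invertible linear map $\zeta\mapsto(p,q)$, unitary when $|s|=1$, such that
$$D(s)\zeta=\big(a(s)p+b(s)q,\ s^{N-1}q\big). \tag{2}$$
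Moreover, $\det D=\pm\det a$. For scalar systems, $O_k$ is the rotation by $\theta_k$.

We write $\kappa=\max_{|s|=1}\|b(s)\|$.

**Theorem 4.2 (Well-Posedness).** Suppose Assumption 3.1 holds.

(a) The pair $(L,N)$ is well-posed if and only if $\det a$ has no zero in $|s|\le1$. Otherwise, for every $x_0$ and $T$, there are bounded error-free consistent trajectories with $\mathcal R_A=\mathcal R_H=0$ and arbitrarily large $\mathcal R_{A-H}$.

(b) If $\Theta<\pi/2$, then $(L,N)$ is well-posed and $\kappa\le\sin\Theta$.

(c) For a scalar system, $a$ has at least $\lfloor |S|/\pi+1/2\rfloor$ distinct zeros in $(0,1]$. In particular, if the angles in the window have one sign, then $(L,N)$ is well-posed if and only if $\Theta<\pi/2$.

**Failure at Intermediate Horizons.** The pair $L=N=1$ is always well-posed, since $|\theta_0|<\pi/2$. Full mutual foresight over a finite episode is also safe, because a coordinatewise minimum of a strictly convex quadratic is its global minimum. The example above lies exactly on the threshold: $\theta_0=\theta_1=\pi/4$ and $a(s)=(1-s)/2$.

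### 4.2 The Critical Coupling

One might expect weakly interacting vehicles to be safe at all horizons. Write $H_{uu},H_{uv},H_{vv}$ for the blocks of the Hessian of $\Phi_T(0;\cdot)$, and define the *coupling*
$$\rho=\sup_T\big\|H_{uu}^{-1/2}H_{uv}H_{vv}^{-1/2}\big\|\le1 .$$
This is the gain of a full best response, measured in the norms given by the cost. Let $\rho^*(L,N)$ be the largest $r\le1$ such that $(L,N)$ is well-posed for every system, of any dimensions, with $\rho<r$.

**Theorem 4.3 (Critical Coupling).** As $L+N\to\infty$,
$$\rho^*(L,N)=\frac{\pi^3/8+o(1)}{\ln(L+N)} .$$
More precisely, for each $\delta>0$ there is $m_0$ such that the following hold whenever $m\ge m_0$.

(a) If $\vartheta:=(4/\pi^2+\delta)\rho\ln m<\pi/2$, then $(L,N)$ is well-posed and $\kappa\le\sin\vartheta$.

(b) Some scalar system with $V=0$ and $\rho\le(\pi^3/8+\delta)/\ln m$ has $S=\pi/2$. It has error-free consistent trajectories on which $z_t$ is a nonzero constant.

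**Origin of the Constant.** The constant is $\pi/2$ divided by $4/\pi^2$, the coefficient in the Lebesgue constants of Fourier series. To first order in $\rho$, the sum $S$ is a partial Fourier sum. At the threshold the total rotation is of order one, so this approximation is not a proof. We instead linearize separately at each time scale. The state dimension of the systems in (b) grows with $m$.

## 5 System Regret under Mutual Anticipation

As in [1], let $\epsilon_A(t)\sim\mathcal N(\mu_A,\sigma_A^2I)$ and $\epsilon_H(t)\sim\mathcal N(\mu_H,\sigma_H^2I)$. We take all errors to be independent.

**Theorem 5.1 (System Regret).** If $(L,N)$ is well-posed, then $\kappa<1$ and, for all $x_0$ and $T$,
$$\frac{\mathcal R_A+\mathcal R_H}{1+\kappa}\le\mathcal R_{A-H}\le\frac{\mathcal R_A+\mathcal R_H}{1-\kappa}.$$
In particular, if $\Theta<\pi/2$ then
$$\mathcal R_{A-H}\le\frac{\mathcal R_A+\mathcal R_H}{1-\sin\Theta},$$
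and this factor is attained for every $L$, $N$ and $\Theta$. For a well-posed scalar system with $\sigma_A=\sigma_H=0$, the residuals $\xi,\eta$ are constant and
$$\mathcal R_{A-H}=\frac{\xi^2+\eta^2+2\xi\eta\sin S}{\cos^2S}. \tag{3}$$

**Corollary 5.2 (Goodhart's Law with Perfect Prediction).** For a well-posed scalar system with $\epsilon_A\equiv0$,
$$\mathcal R_{A-H}=G_H\left(\frac{\mu_H^2}{\cos^2S}+\frac{\sigma_H^2}{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{|a(e^{i\omega})|^2}\right)\ge G_H\left(\frac{\mu_H^2}{\cos^2S}+\sigma_H^2\prod_{k=1-N}^{L-1}\frac1{\cos^2\theta_k}\right).$$
For a myopic HV ($N=1$), this has two consequences.

(a) If $\mu_H=0$, then $L=1$ minimizes the regret among all well-posed horizons.

(b) If $\sigma_H=0$ and $\mu_H\neq0$, then every strict ordering of the horizons $1,\dots,n$ is their ordering by regret in some system for which they are all well-posed.

**Impact of the Lookahead Length.** The HV's noise and its bias behave differently. Every extra step with a nonzero angle raises the lower bound on the cost of noise. The cost of bias depends only on the signed sum $S$, so later angles can cancel earlier ones. The true regret therefore need not be unimodal in $L$, and a search that stops at the first deterioration can miss the best horizon.

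## 6 Conclusion

Two vehicles that respond to each other's actual future actions need not have a determined trajectory, even with a common cost, exact values and perfect predictions. For linear-quadratic systems we found the exact criterion, the sharp $\pi/2$ threshold and regret factor, and the critical coupling $\pi^3/(8\ln(L+N))$ to leading order. Different costs for the two vehicles, learned terminal values and nonlinear dynamics are not covered here.

# Appendix

## A Proof of Well-Posedness

**Proof of Lemma 4.1.** The vector $\xi_t$ is a fixed linear function of $(x_t,z_{t:t+L})$. It vanishes when $z_{t:t+L}=0$, because $\Phi_L$ is then minimal. So it depends on $z_{t:t+L}$ alone. The same argument applies to $\eta_t$, and this defines $D$.

We compute $D$ in the Gaussian construction. Given the past, $w_{t:t+L}$ has density proportional to $e^{-\Phi_L/2}$. Integrating out a Gaussian variable amounts to minimizing the exponent over it. Hence $u_t$, given $\mathcal F(t,t+L)$, has mean $\phi(x_t,v_{t:t+L})$ and covariance $G_A^{-1}$. Arguing likewise for the HV gives
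$$\xi_t=\tilde u(t,t+L),\qquad\eta_t=\tilde v(t+N,t). \tag{4}$$

The space $\mathcal F(t,t)$ is spanned by $z_{0:t}$, and projecting it out restarts the system from zero at time $t$. So $\tilde u(i,j)$ and $\tilde v(i,j)$ are finite linear combinations of the $z_t$, whose coefficients shift in time when $i$ and $j$ shift together.

Put $p^k_i=\tilde u(i,i+k)$ and $q^k_j=\tilde v(j-k+1,j)$. For $j=i+k$, consider the orthogonal complement of $\mathcal F(i,j)$ in $\mathcal F(i+1,j+1)$. Adding $u_i$ first gives its orthonormal basis $(p^k_i,q^k_j)$. Adding $v_j$ first gives $(p^{k+1}_i,q^{k+1}_j)$. Therefore
$$\binom{p^{k+1}_i}{q^{k+1}_{i+k}}=O_k\binom{p^k_i}{q^k_{i+k}} \tag{5}$$
with $O_k$ orthogonal. Its lower left block is $\mathbf E\,\tilde v(i,j)\tilde u(i,j)^\top$. In the scalar case its diagonal entries are positive, so it is the rotation by $\theta_k$.

Equations (4) and (5) are identities between linear functionals, so we may substitute $z_t=s^t\zeta$ with $s\neq0$. Then $p^k_i=s^ip^k$ and $q^k_j=s^jq^k$ for some vectors $p^k,q^k$. By (5), the vectors $y_k=(p^k,s^kq^k)$ satisfy $y_{k+1}=\Delta O_ky_k$.

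The vector $y_0$ is a constant orthogonal image of $\zeta$, since $(p^0_i,q^0_i)$ is an orthonormal basis of the span of $z_i$. Set $(p,q)=y_{1-N}$. By (4), $\xi_t=p^L_t$ and $\eta_t=q^{1-N}_t$, which gives (2).

The map $\zeta\mapsto y_{1-N}$ is unitary for $|s|=1$ and has determinant $\pm s^{-(N-1)d_H}$. Thus $\det D=\pm\det a$ for $s\ne0$, and by continuity at $s=0$. ∎

On $|s|=1$ we have $aa^*+bb^*=I$. By (2), $DD^*$ then has identity diagonal blocks and off-diagonal block $s^{1-N}b$. Consequently,
$$\text{the extreme eigenvalues of }D(s)D(s)^*\text{ are }1\pm\|b(s)\|. \tag{6}$$

**Proof of Theorem 4.2(a).** By linearity of $\phi$, the rules (1) are equivalent to
$$\sum_iD_iz_{t+i}=e_t:=\big(G_A^{1/2}\phi(0,(\epsilon_A)_{t:t+L}),\ G_H^{1/2}\epsilon_H(t)\big). \tag{7}$$
Since $A+BK$ is stable, a trajectory is bounded, or of polynomial growth, exactly when $z$ is.

If $\det D$ has no zero in the closed disc, then $D(s)^{-1}=\sum_{j\geq0}C_js^j$ with exponentially decaying coefficients. The unique solution of (7) of polynomial growth is then
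$$z_t=\sum_{j\ge0}C_je_{t+j}. \tag{8}$$

Otherwise $D(s)\zeta=0$ for some $|s|\le1$, and we may take $\operatorname{Re}\zeta\ne0$. Every multiple of $z_t=\operatorname{Re}(s^t\zeta)$ is a bounded solution with $e=0$. The claim follows from $\mathcal R_{A-H}\ge|z_0|^2/T$.

**Proof of (b).** Let $\angle y$ be the angle between $y=(p,q)$ and the subspace $\{q=0\}$. The matrix $O_k$ preserves angles, and it sends each vector of that subspace to within $|\theta_k|$ of the subspace. The triangle inequality on the sphere gives $\angle(O_ky)\le\angle y+|\theta_k|$. For $|s|\le1$, the matrix $\Delta$ preserves the first block and does not increase the angle.

Starting from $(p,0)\neq0$, the angle therefore stays at most $\Theta<\pi/2$, so $a(s)p\ne0$. On $|s|=1$ lengths are preserved, so $|a(s)p|\ge|p|\cos\Theta$. Thus $bb^*=I-aa^*\preceq\sin^2\Theta\,I$.

**Proof of (c).** For $s\in(0,1]$, follow the argument of the real vector $(1,0)$ through the product. Each $O_k$ adds $\theta_k$, and each $\Delta$ moves the argument within its quadrant. The final argument is continuous in $s$ and equals $S$ at $s=1$.

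As $s\to0$, the argument after each $\Delta$ tends to $0$, by induction and because $|\theta_k|<\pi/2$. So the final argument attains every odd multiple of $\pi/2$ between $0$ and $S$. At each such $s$ we have $a(s)=0$. ∎

## B Proof of Theorem 4.3(a)

We may assume $\rho\le1/2$. The constants in Parts 1 and 2 do not depend on the system, its dimensions, $m$ or $T$.

Fix $T$ and work in the Gaussian construction. For $i,j<T$, replace $u_i$ by $\tilde u(i,0)$ and $v_j$ by $\tilde v(0,j)$. The spaces $\mathcal F(i,j)$ do not change. The Gram matrix becomes $I+X$, where $X$ has zero diagonal blocks and off-diagonal blocks $\Gamma,\Gamma^\top$.

The original covariance is proportional to the inverse Hessian of $\Phi_T$. A positive definite $2\times2$ block matrix and its inverse have the same normalized off-diagonal norm, since the singular value decomposition reduces this to scalar $2\times2$ matrices. Hence $\|X\|=\|\Gamma\|\le\rho$.

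**Part 1. Refining a Partition.** Let $\mathcal P$ be an ordered partition of the $2T$ action vectors into blocks. In each block, project out all earlier blocks and multiply by the inverse square root of the resulting Gram matrix. This produces an orthonormal basis, which we regard as the columns of an isometry $Q_{\mathcal P}$.

Suppose $\mathcal P'$ splits each block into at most $\beta$ ordered parts. For two indices in the same block, let $\tau$ be the sign of the difference of their part numbers. For other pairs let $\tau=0$. We claim that $Q_{\mathcal P'}=Q_{\mathcal P}\Omega$, where $\Omega$ is orthogonal and
$$\Omega=I+\tfrac12\,\tau\circ X+O_\beta(\rho^2). \tag{9}$$
Here $\circ$ is the entrywise product, and the error is in operator norm.

The matrix $\Omega$ is block diagonal, so consider one block. Let $Y$ be the restriction of $X$ to it. Write $Y=Y_{\rm low}+Y_{\rm diag}+Y_{\rm up}$ according to the parts. The residuals of the block have Gram matrix $G=I+Y+O(\rho^2)$, a Schur complement of $I+X$.

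The coarse basis multiplies these residuals on the right by $G^{-1/2}$. The fine basis projects out the earlier parts and normalizes each part, so it multiplies them by $I-Y_{\rm up}-\frac12Y_{\rm diag}+O_\beta(\rho^2)$. Since $G^{1/2}=I+\frac12Y+O(\rho^2)$, the block of $\Omega$ is $I+\frac12(Y_{\rm low}-Y_{\rm up})+O_\beta(\rho^2)$. This proves (9).

**Part 2. Comparing the Two Vehicles' Orders.** Give $u_i$ the label $i$. Give $v_j$ the label $j-L$ in the *AV order* and the label $j-L+m$ in the *HV order*. Sort by label, putting $u$ first in ties. In the AV order, $u_i$ is preceded by exactly those $v_j$ with $j<i+L$. In the HV order, $v_j$ is preceded by exactly those $u_i$ with $i<j+N$. Let $Q^A,Q^H$ be the two resulting isometries.

Let $d(Q,Q')=2\arcsin(\|Q-Q'\|/2)$, which is the largest angle between $Qy$ and $Q'y$. For orthogonal $\Omega,\Omega'$,
$$d(Q\Omega,Q'\Omega')\le d(Q,Q')+d(\Omega,\Omega'). \tag{10}$$

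Partition the labels into the intervals $[rm,(r+1)m)$. Refine this partition $m$-periodically, splitting each interval into at most $\beta$ intervals, so that singletons are reached after $\lceil\log_\beta m\rceil$ steps. This gives a chain of partitions for each order.

Let $\mathcal U_r$ and $\mathcal V_r$ be the sets of $u$'s and $v$'s whose AV labels lie in $[rm,(r+1)m)$. The coarsest blocks are $\mathcal U_r\cup\mathcal V_r$ for the AV and $\mathcal V_{r-1}\cup\mathcal U_r$ for the HV. Both partitions refine to $\dots,\mathcal U_r,\mathcal V_r,\mathcal U_{r+1},\dots$, so by (9) their isometries are at distance $O(\rho)$. Breaking the ties after the last step also costs $O(\rho)$.

Now consider one refinement step. Let $\nu(i)\in\{1,\dots,\beta\}$ be the position, within its parent interval, of the subinterval containing $i$. Let $\chi(i,l)$ be $1$ if $i$ and $l$ have the same parent modulo $m$, and $0$ otherwise. Take $u_i$ and a $v$ with AV label $l$, and put $k=\lfloor i/m\rfloor-\lfloor l/m\rfloor$. By periodicity,
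$$(\tau^A-\tau^H)(i,l)=\chi(i,l)\cdot\operatorname{sign}(\nu(i)-\nu(l))\cdot(\mathbf 1_{k=0}-\mathbf 1_{k=1}).$$

Each factor has the form $g(f(i)-f(l))$, with $f$ integer-valued and $g$ finitely supported. By Fourier inversion, entrywise multiplication by such a factor is a weighted average of left and right multiplications by diagonal unitaries. It therefore multiplies operator norms by at most $\frac1{2\pi}\int|\sum_ng(n)e^{in\omega}|\,d\omega$. For the three factors this quantity is, respectively,
$$1,\qquad\frac1{2\pi}\int\Big|2\sum_{n=1}^{\beta-1}\sin n\omega\Big|\,d\omega=\frac2\pi\ln\beta+O(1),\qquad\frac1{2\pi}\int|1-e^{i\omega}|\,d\omega=\frac4\pi .$$
The middle estimate follows from $2\sum_{n=1}^{\beta-1}\sin n\omega+\sin\beta\omega=(1-\cos\beta\omega)\cot(\omega/2)$.

The matrix $(\tau^A-\tau^H)\circ X$ has the same norm as its block $(\tau^A-\tau^H)\circ\Gamma$. Combining these bounds with (9) and (10) gives
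$$d(Q^A,Q^H)\le\lceil\log_\beta m\rceil\Big[\Big(\frac4{\pi^2}\ln\beta+O(1)\Big)\rho+O_\beta(\rho^2)\Big]+O(\rho).$$
The hypothesis implies $\rho\le4/\ln m$. Choosing first $\beta$ and then $m_0$ large makes the right side at most $\vartheta$.

**Part 3. Excluding Zeros.** Every combination of the $u$-columns of $Q^A$ is within angle $\vartheta$ of the same combination for $Q^H$. The latter is orthogonal to the $v$-columns of $Q^H$. So the $u$-columns of $Q^A$ and the $v$-columns of $Q^H$ together have Gram matrix at least $(1-\sin\vartheta)I$.

Write these variables as $\mathbf D_Tz_{0:T}$. The matrix $\mathbf D_T$ is square, so $|\mathbf D_Tz|^2\ge(1-\sin\vartheta)|z|^2$ for all complex $z$.

By (4), the rows for a time $t\le T-m$ are $(\xi_t,\eta_t)$, up to an orthogonal change of basis. The rows for a later time $t$ have unit norm and are orthogonal to $\mathcal F(t,t)$, so they involve only $z_{t:T}$. Substituting $z_t=s^t\zeta$ with $|s|\le1$ gives
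$$\big(|D(s)\zeta|^2-(1-\sin\vartheta)|\zeta|^2\big)\sum_{t<T}|s|^{2t}\ge-C|s|^{2(T-m)},$$
with $C$ independent of $T$. Letting $T\to\infty$ yields $|D(s)\zeta|^2\ge(1-\sin\vartheta)|\zeta|^2$ on the closed disc. Theorem 4.2(a) and (6) complete the proof. ∎

## C Proof of Theorem 4.3(b)

**Part 1. Prescribing the Angles.** Let $(\theta_k)_{k\in\mathbb Z}$ be a finitely supported sequence in $(-\pi/2,\pi/2)$. For $\lambda=e^{i\omega}$, put
$$J_k=\begin{pmatrix}0&-\lambda^{-k}\\ \lambda^k&0\end{pmatrix},\qquad M_k=\cos\theta_k\,I+\sin\theta_k\,J_k,\qquad M=\cdots M_1M_0M_{-1}\cdots .$$

**Lemma C.1.** If $r=\max_{|\lambda|=1}\|M-I\|<1$, then some scalar system with $V=0$ and $\rho\le r$ has the angles $(\theta_k)$.

*Proof.* Let $P(\lambda)=\sum_jP_j\lambda^j$ be a real $2\times2$ matrix polynomial that is invertible on the closed disc. The relation $w_t=\sum_jP_jz_{t-j}$ defines a system whose state is the list of recent $z$'s, with $c=|z_t|^2$ and $V=0$. Its closed loop is nilpotent, so Assumption 3.1 holds.

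In the stationary Gaussian process with this representation, the pasts of $w$ and $z$ have the same closed span. Hence the sine of the $k$th angle is the partial correlation of $u_0$ and $v_k$, given $(u_t)_{t<0}$ and $(v_t)_{t<k}$.

First suppose that the sequence is supported on $[0,n]$. Let $O_k$ be the rotation by $\theta_k$ and let $\Lambda=\operatorname{diag}(\lambda,1)$. Then $O_n\Lambda\cdots\Lambda O_0=\Lambda^nM$, so the second row $(g,h)$ of $M$ is polynomial. On the circle, $|g|^2+|h|^2=1$, $|g|\le r$ and $|h-1|\le r$. By the maximum principle, $h$ has no zero in the closed disc. Take $P$ with rows $(1,0)$ and $(g,h)$.

To find its angles, define $y^0_t=z_t$ and
$$y^{k+1}_t=\big((O_ky^k_{t-1})_1,\ (O_ky^k_t)_2\big),\qquad y^k_{-1}=0 .$$
Then $v_t=(y^k_t)_2$ for all $k>n$. We prove three statements by induction on $k$:

- The coordinates of $y^k_t$ for $t<k$ span $\mathcal F(0,k)$.
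- The coordinates for $t\ge k$ are orthonormal and orthogonal to $\mathcal F(0,k)$.
- $(y^k_k)_1=\tilde u(0,k)$.

They hold for $k=0$. Assume them for $k$. Modulo $\mathcal F(0,k)$, the variable $v_k$ equals $(O_ky^k_k)_2\prod_{j>k}\cos\theta_j$. Hence
$$\tilde v(0,k)=(O_ky^k_k)_2=\sin\theta_k\,\tilde u(0,k)+\cos\theta_k\,(y^k_k)_2 ,$$
so the $k$th angle is $\theta_k$. Projecting out $\tilde v(0,k)$ gives $\tilde u(0,k+1)=(O_ky^k_k)_1$, which is the third statement for $k+1$. The first two follow because $O_k$ is orthogonal. The angles at negative lags vanish, since $u_i$ is independent of $u_{0:i}$ and $v_0$ for $i\ge1$.

For general support, shift the sequence to the right by $n'$ places so that it becomes one-sided. This only conjugates $M$ by a diagonal unitary. In the stationary process just constructed, replace $v_t$ by $v_{t+n'}$, which shifts the angles back. The new spectral density is a matrix trigonometric polynomial with real coefficients. It has unit diagonal and off-diagonal modulus $|g|\le r$.

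By the matrix Fejér–Riesz theorem [15], such a positive definite density equals $PP^*$ for a real matrix polynomial $P$ invertible on the closed disc. This $P$ gives a system with the required angles.

Finally, the stationary covariance has spectrum in $[1-r,1+r]$. So does the covariance of $w_{0:T}$ given the past, being a Schur complement. The Hessian $H$ therefore has condition number at most $(1+r)/(1-r)$. For such a matrix, Wielandt's inequality [16] gives $|y^\top Hy'|^2\le r^2(y^\top Hy)(y'^\top Hy')$ whenever $y\perp y'$. Hence $\rho\le r$. ∎

**Part 2. Choosing the Angles.** Let $n=\lfloor m/2\rfloor$. Set $d_j=\max(1/j-1/n,0)$ for $j\ge1$, with $d_0=0$ and $d_{-j}=-d_j$. Then
$$\sum_{j\ge1}d_j=\ln m+O(1),\qquad\Big|\sum_jd_j\lambda^j\Big|\le\pi .$$
The second bound holds because $\sum_{j\ge1}d_j\sin j\omega$ is a Fejér mean of the sawtooth $(\pi-\omega)/2$ on $(0,2\pi)$.

The function $F(\omega)=(e^{-i\omega}-1)/|e^{-i\omega}-1|$ has real Fourier coefficients, and $\hat F(-1)-\hat F(0)=4/\pi$. Given a small $\delta'>0$, fix a Fejér mean $\sum_lf_le^{il\omega}$ of $F$ with $f_{-1}-f_0\ge4/\pi-\delta'$. Its modulus is at most $1$. Define
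$$\theta_k=\varepsilon\sum_lf_l\,d_{k-L-lm}.$$

This sequence consists of a fixed number of disjoint clusters. The window $[1-N,L-1]=[L-m,L-1]$ contains exactly the right half of cluster $-1$ and the left half of cluster $0$. Thus
$$S=\varepsilon(f_{-1}-f_0)(\ln m+O(1)),\qquad\Big\|\sum_k\theta_kJ_k\Big\|=\Big|\sum_k\theta_k\lambda^k\Big|\le\pi\varepsilon. \tag{11}$$
Choose $\varepsilon$ so that $S=\pi/2$.

**Part 3. Bounding the Product.** We show that, uniformly in $m$ and $\omega$,
$$M=I+\sum_k\theta_kJ_k+O_{\delta'}(\varepsilon^2). \tag{12}$$
We split each cluster into three consecutive pieces. It suffices to show that each piece satisfies (12) with a linear term of size $O(\varepsilon)$.

After a diagonal conjugation, the cluster is centered at $0$. Then $\theta_{-j}=-\theta_j$, and for $j\ge1$ the angles are monotone with $|\theta_j|\le\varepsilon/j$. By continuity we may take $0<|\omega|\le\pi$. Put $j_0=\lfloor1/|\omega|\rfloor$.

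*The middle piece.* Let $Z_j=M_j\cdots M_{-j}$, so that $Z_0=I$. Since $M_{-j}-M_j^{-1}=\sin\theta_j\,(J_j-J_{-j})$,
$$Z_j-I=M_j(Z_{j-1}-I)M_{-j}+\sin\theta_j\,M_j(J_j-J_{-j}).$$
We have $\|J_j-J_{-j}\|\le2j|\omega|$, so induction gives $\|Z_j-I\|\le2\varepsilon j|\omega|$. Since $\|M_{\pm j}-I\|\le\varepsilon/j$, the same identity yields
$$Z_j-Z_{j-1}=\theta_j(J_j-J_{-j})+O(\varepsilon^2|\omega|).$$
Summing over $j\le j_0$ proves the claim for this piece.

*The outer pieces.* Let $Z'_j=M_j\cdots M_{j_0+1}$, with $Z'_{j_0}=I$. Put
$$Y_j=\sum_{i\ge j}(M_i-I)=\sum_{i\ge j}\theta_iJ_i+O(\varepsilon^2/j).$$
Abel summation gives $\|Y_j\|=O(\varepsilon/(j|\omega|))$. Summing $Z'_j-Z'_{j-1}=(Y_j-Y_{j+1})Z'_{j-1}$ by parts, we obtain
$$Z'_\infty=I+Y_{j_0+1}+\sum_{j>j_0}Y_{j+1}(Z'_j-Z'_{j-1}).$$
Here $\|Z'_j-Z'_{j-1}\|\le\varepsilon/j$ and $(j_0+1)|\omega|>1$. So $Y_{j_0+1}=O(\varepsilon)$ and the last sum is $O(\varepsilon^2)$. The piece with indices below $-j_0$ is handled in the same way, with the order of multiplication reversed. This proves (12).

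By (11), (12) and Lemma C.1, for large $m$ the angles belong to a system with
$$\rho\le\pi\varepsilon+O_{\delta'}(\varepsilon^2)\le\frac{\pi^2/2+o(1)}{(4/\pi-\delta')\ln m}.$$
For small $\delta'$ and large $m$, this is at most $(\pi^3/8+\delta)/\ln m$. Since $a(1)=\cos S=0$, equation (7) with $e=0$ has a nonzero constant solution. ∎

## D Proof of the Regret Formulas

**Proof of Theorem 5.1.** Well-posedness makes $a$ invertible on the circle, so $aa^*+bb^*=I$ gives $\kappa<1$. The errors have polynomial growth almost surely, so (8) applies. The process $e_t$ in (7) is stationary, with $\mathbf E|e_t|^2=\mathcal R_A+\mathcal R_H$.

Let $\Sigma(d\omega)$ be its spectral measure, including the atom at $\omega=0$ due to its mean. Then
$$\mathbf E|z_t|^2=\int\operatorname{tr}\big[(DD^*)^{-1}(e^{i\omega})\,\Sigma(d\omega)\big].$$
The two-sided bound follows from (6), and the bound in terms of $\Theta$ from Theorem 4.2(b).

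In the scalar case, $(a(1),b(1))=(\cos S,-\sin S)$. For constant errors, (2) gives $q=\eta$ and $p=(\xi+\eta\sin S)/\cos S$. Since $|z_t|^2=p^2+q^2$, this proves (3).

For sharpness, take the stateless cost $u^2+(v-u\tan\Theta)^2$. It has $\theta_0=\Theta$, and all its other angles vanish. If $\Theta>0$, we can choose constant errors with $\xi=\eta\ne0$, and (3) gives equality. If $\Theta=0$, equality holds for all errors. ∎

**Proof of Corollary 5.2.** Now $\xi_t=0$ and $\eta_t=G_H^{1/2}\epsilon_H(t)$. On the circle, (2) shows that $D(s)\zeta=(0,\eta)$ implies
$$|\zeta|^2=(1+|b/a|^2)|\eta|^2=|\eta|^2/|a|^2 .$$
Integrating against the spectral measure gives the formula.

The function $1/a$ is analytic on the closed disc, and $a(0)=\prod_{k=1-N}^{L-1}\cos\theta_k$. Parseval's identity gives the inequality. For $L=N=1$ the polynomial $a$ is constant, so equality holds. As the product is nondecreasing in $L$, this proves (a).

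For (b), choose distinct $S_1,\dots,S_n\in(0,1/n)$ in the desired order, and let $S_0=0$. Set $\theta_k=S_{k+1}-S_k$ for $0\le k<n$, and set the other angles to zero. Then $\|M-I\|\le\sum_k|\theta_k|<1$, so Lemma C.1 provides a system with these angles. By Theorem 4.2(b), every horizon is well-posed. The regret at horizon $L\le n$ is $G_H\mu_H^2/\cos^2S_L$, which is strictly increasing in $S_L$. ∎
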